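# Multi-access Coded Caching with Linear Subpacketization: A Short Proof via One Symmetric Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit multi-access coded caching with $N$ files, $K$ caches of size $M$ arranged on a circle, and $K$ users who read $L$ consecutive caches each. Kota and Karamchandani used index coding and graph coloring to bound the rate achievable with linear subpacketization at $M=iN/K$, $1\le i\le\lfloor K/L\rfloor$. We give a short, self-contained proof of their caching theorems. The server broadcasts one symmetric polynomial in two variables, and each user decodes by evaluating it. For files of $B$ bits, with $K\mid B$ and $B\ge K\log_2K$, this gives subpacketization $K$ and rate $(K-iL)(K-iL+1)/(2K)$, which is at most each of their bounds. This rate can also be extracted from a recent scheme of Wan, Wei, Cheng and Caire, which uses minors of a random matrix. Our contribution is the explicit code and its elementary proof. With more variables, the same argument proves the achievability part of their theorem for sufficiently large files.

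## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [1], uses content stored in advance to make one broadcast useful to several users at once. In the multi-access coded caching (MACC) problem of Hachem, Karamchandani and Diggavi [2], the $K$ caches lie on a circle and each of the $K$ users reads $L$ consecutive ones. One looks for placement and delivery policies with a small transmission rate.

A second cost is the *subpacketization*, the number of parts into which a file is cut. Sasi and Rajan [3] obtained subpacketization $K$ under divisibility conditions. Wang, Cheng and Wu [4] removed those conditions, but their subpacketization can be of order $K^2$. Kota and Karamchandani [5] kept the placement of [4] and proved a rate bound with linear subpacketization and no divisibility condition. Their proof splits the delivery into index coding problems and groups these in pairs. It bounds each pair through the colorings of [6] and the local chromatic number theorem of [7], which rests on MDS codes. The results are then summed in several cases.

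The closest later work is by Wan, Wei, Cheng and Caire [8], who determined the optimal rate for the cyclically $L$-separated placement. As explained in Section III, a special case of their theorem gives a second route to the bounds of [5]. Their coding coefficients are minors of a random matrix. The argument, as summarized in [8, Section I-C], is that the interference at every user aligns in a small subspace, while the desired signal keeps full dimension and remains separable from it.

Here the whole delivery is one formula, and decoding is checked by two substitutions. Our contributions are the following.

- We prove all three caching theorems of [5] with a single policy of subpacketization $K$. The proof uses no index coding bound, coloring, determinant or random choice.
- We show that the same argument gives the full achievability statement of [8, Theorem 1] for sufficiently large files. The simplification therefore does not come from restricting that theorem to a special case.

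The algebraic ingredients are familiar from other problems. Symmetric polynomials with one evaluation point per user occur in key distribution [9] and in product-matrix regenerating codes [10], [11]. Encoding with polynomials that vanish at prescribed users occurs in gradient coding [12]. Our decoding order is an instance of the triangular criterion for linear independence [13].

Sections II and III fix the notation and the model and recall earlier results. Section IV lists the two facts about polynomials that we need. Section V gives the policy, Section VI states the results, and Section VII concludes. The proofs and a worked example are in the appendices.

## II. Notations

- $[n]=\{1,\dots,n\}$, and $a\mid b$ means that $a$ divides $b$.
- Indices of users, caches and subfiles are read modulo $K$, with representatives in $[K]$.
- At the memory point $M=iN/K$ with $1\le i\le\lfloor K/L\rfloor$, we write
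$$z=iL,\qquad q=K-iL.$$
Thus $z\ge1$ and $0\le q<K$.

## III. Setting

A server holds files $\mathcal F_1,\dots,\mathcal F_N$ of $B$ bits each. There are $K$ caches of $MB$ bits each, and user $k\in[K]$ reads caches $k,k+1,\dots,k+L-1$. As in [5], $B$ is taken sufficiently large and files can be split into equal parts.

*1) Placement Phase:* Before the requests are known, each file is cut into parts, and parts are copied into the caches without coding.

*2) Delivery Phase:* User $k$ requests file $\mathcal F_{d_k}$, and the profile $(d_1,\dots,d_K)$ is known to all. The server sends an error-free broadcast. Each user must recover its file from the broadcast and the caches it reads.

A policy *achieves rate $R$ with subpacketization $F$* if, for every request profile, it sends at most $RB$ bits and cuts each file into at most $F$ parts over the two phases. The subpacketization is *linear* if $F=O(K)$.

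### A. Previous Results

The two propositions below are recalled for comparison, and our proofs assume neither. Put
$$R_{\rm s}=\frac{q(q+1)}{2K},$$
$$R_{\rm e}=\begin{cases}\dfrac{Kq-z(z-1)}{2K}&\text{if }K\ge3z,\\[2mm] \dfrac{q(5q+2)}{8K}&\text{otherwise,}\end{cases}
\qquad
R_{\rm o}=\begin{cases}\dfrac{K(q+1)-z(z+1)}{2K}&\text{if }K\ge3z+1,\\[2mm] \dfrac{(q-1)(5q+9)}{8K}+1&\text{otherwise.}\end{cases}$$

The first proposition collects the main results of [5]. Part (b) is their general theorem on linear subpacketization.

**Proposition 1** ([5, Theorems 7–9]). *Let $M=iN/K$ with $1\le i\le\lfloor K/L\rfloor$.*

*(a) If $X\mid K$ and $X\ge q+1$, then $R_3=qX/(2K)$ is achievable with linear subpacketization.*

*(b) The following rate is achievable with linear subpacketization:*
$$R_4=\begin{cases}R_{\rm s}&\text{if }(q+1)\mid K\text{ or }q=1,\\ R_{\rm e}&\text{otherwise, if $q$ is even,}\\ R_{\rm o}&\text{otherwise.}\end{cases}$$

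*(c) Let $g=\lfloor K/(q+1)\rfloor$. Let $\widetilde K=K$ if $q$ is even or $q=1$, and $\widetilde K=K+1$ otherwise. The rate*
$$\widetilde R_5=\sum_{j=0}^{q-1}\frac{\min\{g(q+1)+\lfloor j/2\rfloor,\;K\}}{2gK}$$
*is achievable with subpacketization $\widetilde K$ if $(q+1)\mid K$ or $q=1$, and with subpacketization $g\widetilde K$ otherwise.*

In (c) we have merged the even and odd formulas of [5] into one sum. The statements in [5] also list $i=0$. At that point (a) is vacuous, and the expressions in (b) and (c) are defined in [5] only for $i\ge1$. There, as here, $M=0$ is handled by sending the requested files at rate $K$.

**Proposition 2** (achievability part of [8, Theorem 1]). *Let $N\ge K$ and $M=iN/K$ with $1\le i\le\lfloor K/L\rfloor$. For sufficiently large files, the rate $\frac{q(q+i)}{K(i+1)}$ is achievable with subpacketization $\frac Ki\binom{q+i-1}{i-1}$.*

This subpacketization is not linear in general. However, apply Proposition 2 with $(i,L)$ replaced by $(1,iL)$. Each file then has $K$ subfiles, each available to $iL$ consecutive users, exactly as under the placement of [4]. The resulting rate is $R_{\rm s}$. The rate in Theorem 3 below is thus implicit in [8], and we do not claim it as new.

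## IV. Polynomials – Preliminaries

Let $\alpha_1,\dots,\alpha_K$ be distinct elements of a field, one for each user. We use two immediate facts.

- **(P1)** For $A\subseteq[K]$, the polynomial $\prod_{u\in A}(x-\alpha_u)$ vanishes at $\alpha_k$ if and only if $k\in A$. The empty product is $1$.
- **(P2)** If $P(x,y)=P(y,x)$ and $P$ has degree less than $q$ in each variable, then $P$ is determined by the $q(q+1)/2$ coefficients of $x^ay^b$ with $0\le a\le b<q$.

## V. Our Policy

Let $M=iN/K$ with $1\le i\le\lfloor K/L\rfloor$. Assume that $K\mid B$ and $B\ge K\log_2K$.

### A. Placement Phase

We use the placement of [4], which is also that of [5] up to a shift of labels. Cut each file $\mathcal F_n$ into $K$ equal subfiles $\mathcal F_{n,m}$, $m\in[K]$. Store $\mathcal F_{n,m}$ in the caches $m+rL-1$ for $r\in[i]$. Every cache receives $i$ subfiles of every file, so the memory constraint holds.

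Cache $m+rL-1$ is read by users $m+(r-1)L,\dots,m+rL-1$. Hence subfile $m$ of every file is available to users $m,\dots,m+iL-1$. The users who lack it form the set
$$U_m=\{m-q,\dots,m-1\}.$$
In particular, $m\notin U_m$, and user $k$ lacks exactly the subfiles numbered $k+1,\dots,k+q$.

### B. Delivery Phase

If $q=0$, nothing is sent. Otherwise, regard each subfile as one element of the field with $2^{B/K}\ge K$ elements, and fix distinct $\alpha_1,\dots,\alpha_K$ in this field. For $j\in U_m$, let
$$p_{j,m}(x)=\prod_{u\in U_m\setminus\{j\}}(x-\alpha_u).$$
This polynomial has degree $q-1$. Its roots mark the users other than $j$ who cannot cancel $\mathcal F_{d_j,m}$ from their caches. The server forms the symmetric polynomial
$$\boxed{\;P(x,y)=\sum_{m\in[K]}\ \sum_{j\in U_m}\mathcal F_{d_j,m}\;p_{j,m}(x)\,p_{j,m}(y)\;}\tag{1}$$
and broadcasts the $q(q+1)/2$ coefficients listed in (P2).

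## VI. Main Results

We first state what the policy achieves.

**Theorem 3.** *Consider the MACC problem with $M=iN/K$, $1\le i\le\lfloor K/L\rfloor$, and suppose that $K\mid B$ and $B\ge K\log_2K$. The policy of Section V achieves the rate*
$$R_{\rm s}=\frac{(K-iL)(K-iL+1)}{2K}$$
*with subpacketization $K$.*

The theorems of [5] follow by comparing formulas.

**Corollary 4.** *Under the same assumptions, $R_{\rm s}\le R_4$ and $R_{\rm s}\le\widetilde R_5$, and $R_{\rm s}\le R_3$ for every admissible $X$. Hence all three parts of Proposition 1 hold, each with subpacketization $K$.*

**Example 1.** For $K=100$, $L=4$ and $i=20$, the linear subpacketization bounds of [5] are $R_3=2.5$ and $R_4=2.55$. Our server sends $210$ coefficients, each the size of one of the $100$ subfiles, so the rate is $2.1$.

Using $i+1$ variables in (1), together with the placement treated in [8], gives an explicit form of Proposition 2. This is not needed for Theorem 3 or Corollary 4.

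**Theorem 5.** *Let $M=iN/K$ with $1\le i\le\lfloor K/L\rfloor$, and put $F=\frac Ki\binom{q+i-1}{i-1}$. If $F\mid B$ and $B\ge F\log_2K$, then broadcasting one explicit symmetric polynomial in $i+1$ variables achieves the rate $\frac{q(q+i)}{K(i+1)}$ with subpacketization $F$.*

**Remark 6.** Any finite field with at least $K$ elements can be used. One views the subfiles as vectors over that field and applies (1) coordinate by coordinate.

**Remark 7.** Our code is related to the determinant codes of [8]. Up to a nonzero constant, $(y-x)\,p_{j,m}(x)\,p_{j,m}(y)$ is the Vandermonde determinant on the nodes $x$, $y$ and $\alpha_u$, $u\in U_m\setminus\{j\}$. The benefit of the product form is that removing the interference and separating the desired subfiles both reduce to (P1).

## VII. Conclusions

The caching theorems of [5] follow from one symmetric polynomial. Substituting for the first variable removes the interference, substituting for the second separates the desired subfiles, and symmetry reduces the $q^2$ coefficients to $q(q+1)/2$. The auxiliary index coding bounds of [5] are bypassed, and we do not reprove them. We also do not determine the best rate over all placements with linear subpacketization.

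## Appendix A: Proof of Theorem 3

If $q=0$, every user already has its file, so let $q\ge1$. The server sends $q(q+1)/2$ field elements of $B/K$ bits each, and no subfile is cut further. This gives the stated rate and subpacketization. By (P2), every user knows $P$.

*First substitution.* User $k$ sets $x=\alpha_k$ in (1). It computes the terms with $k\notin U_m$ from its caches and subtracts them. The terms with $k\in U_m$ and $j\ne k$ vanish by (P1). The user is left with
$$Q(y)=\sum_{r=1}^{q}\mathcal F_{d_k,k+r}\;p_{k,k+r}(\alpha_k)\,p_{k,k+r}(y).$$

*Second substitution.* For $s=1,\dots,q$ in turn, the user sets $y=\alpha_{k+s}$. The users $k+s$ and $k$ are distinct because $q<K$.

- The terms with $r<s$ involve only subfiles that are already decoded.
- The terms with $r>s$ vanish by (P1), since $k+s\in U_{k+r}\setminus\{k\}$.
- In the term $r=s$, the coefficient of $\mathcal F_{d_k,k+s}$ is nonzero by (P1), since neither $k$ nor $k+s$ lies in $U_{k+s}\setminus\{k\}$.

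Thus $Q(\alpha_{k+s})$ yields $\mathcal F_{d_k,k+s}$. After $q$ steps, user $k$ has all its missing subfiles. ∎

## Appendix B: Proof of Corollary 4

(a) Since $X\ge q+1$, we have $R_3\ge R_{\rm s}$.

(b) Either $R_4=R_{\rm s}$, or substituting $K=q+z$ gives one of the following values.

| Case | $8K(R_4-R_{\rm s})$ |
|---|---|
| $q$ even, $K\ge3z$ | $4(z-1)(q-z)$ |
| $q$ even, $K<3z$ | $q(q-2)$ |
| $q$ odd, $K\ge3z+1$ | $4z(q-z)$ |
| $q$ odd, $K\le3z$ | $q^2-1+8(K-1)$ |

The first and third values are nonnegative because $z\ge1$ and, in those cases, $q\ge2z$. The second is nonnegative because $q$ is even, and the fourth because $q,K\ge1$.

(c) We have $g\ge1$ and $g(q+1)\le K$. Each of the $q$ terms of $\widetilde R_5$ is therefore at least $(q+1)/(2K)$, so $\widetilde R_5\ge R_{\rm s}$. Also $K\le\widetilde K\le g\widetilde K$.

Theorem 3 now gives all three parts of Proposition 1. ∎

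## Appendix C: Proof of Theorem 5

*Placement.* Call the cyclic interval of users $\{s,\dots,s+L-1\}$ the *block* starting at $s$. Let $\mathcal S$ be the family of $i$-element sets $S\subseteq[K]$ whose elements start pairwise disjoint blocks. Cut each file into equal subfiles $\mathcal F_{n,S}$, $S\in\mathcal S$, and store $\mathcal F_{n,S}$ in the caches $s+L-1$, $s\in S$. This is the cyclically $L$-separated placement treated in [8]. By cyclic symmetry, each cache holds a fraction $i/K$ of each file. The set $U_S$ of users lacking $\mathcal F_{n,S}$ is the complement of the blocks of $S$, so $|U_S|=q$.

If $q=0$, the blocks tile the circle, so $|\mathcal S|=L=F$ and nothing needs to be sent. Let $q\ge1$. For a fixed user $k$, a set $S$ with $k\in U_S$ corresponds to an arrangement of $i$ blocks and $q-1$ single users along the line $k+1,\dots,k+K-1$. There are $\binom{q+i-1}{i}$ such arrangements. Counting the pairs $(k,S)$ with $k\in U_S$ gives
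$$|\mathcal S|=\frac Kq\binom{q+i-1}{i}=F.$$

*Delivery.* Regard subfiles as elements of the field with $2^{B/F}\ge K$ elements, and fix distinct $\alpha_1,\dots,\alpha_K$ in it. For $j\in U_S$, put $p_{j,S}(x)=\prod_{u\in U_S\setminus\{j\}}(x-\alpha_u)$. The server broadcasts
$$P(x_0,\dots,x_i)=\sum_{S\in\mathcal S}\ \sum_{j\in U_S}\mathcal F_{d_j,S}\prod_{a=0}^{i}p_{j,S}(x_a).$$
This polynomial is symmetric and has degree less than $q$ in each variable. It is determined by one coefficient for each multiset of $i+1$ exponents from $\{0,\dots,q-1\}$. The rate is therefore
$$\frac1F\binom{q+i}{i+1}=\frac{q(q+i)}{K(i+1)}.$$

*Decoding.* After a cyclic relabeling, it suffices to treat user $K$. It sets $x_0=\alpha_K$ and subtracts the terms it knows. By (P1), what remains is
$$\sum_{T\in\mathcal S:\ K\in U_T}\mathcal F_{d_K,T}\;p_{K,T}(\alpha_K)\prod_{a=1}^{i}p_{K,T}(x_a).$$
The blocks of every set in this sum are ordinary intervals inside $[K-1]$.

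To decode the subfile indexed by one such set $S=\{s_1<\dots<s_i\}$, substitute $x_a=\alpha_{s_a}$ for all $a\in[i]$. By (P1), the subfile indexed by $T=\{t_1<\dots<t_i\}$ has a nonzero coefficient exactly when every $s_a$ lies in a block of $T$. This condition holds for $T=S$.

Suppose it holds for $T$. The points $s_a$ are at least $L$ apart, so they lie in different blocks of $T$. Hence $s_a$ lies in the $a$-th block, and $t_a\le s_a$ for every $a$. Thus either $T=S$, or $T$ has a smaller sum of elements than $S$. The user can therefore decode all its missing subfiles in increasing order of this sum. ∎

## Appendix D: Example

**Example 2.** Let $K=5$, $L=2$ and $i=1$, so $q=3$. Cache $m+1$ stores subfile $m$ of every file. The server sends the coefficients of
$$1,\quad y,\quad y^2,\quad xy,\quad xy^2,\quad x^2y^2$$
in (1). The rate is $6/5$, whereas the smallest bound in Proposition 1 is $\widetilde R_5=13/10$.

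User 1 lacks subfiles $2$, $3$ and $4$, and
$$U_2=\{4,5,1\},\qquad U_3=\{5,1,2\},\qquad U_4=\{1,2,3\}.$$
After setting $x=\alpha_1$ and removing the cached terms, it holds
$$Q(y)=c_2\mathcal F_{d_1,2}(y-\alpha_4)(y-\alpha_5)+c_3\mathcal F_{d_1,3}(y-\alpha_5)(y-\alpha_2)+c_4\mathcal F_{d_1,4}(y-\alpha_2)(y-\alpha_3),$$
where the constants $c_m=p_{1,m}(\alpha_1)$ are known and nonzero. At $y=\alpha_2$ only the first term survives, which gives $\mathcal F_{d_1,2}$. At $y=\alpha_3$ the third term vanishes and the first is known, which gives $\mathcal F_{d_1,3}$. Finally, $y=\alpha_4$ gives $\mathcal F_{d_1,4}$.
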